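# The optimal step size for the greedy Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Summary.** The greedy Gauss-Seidel (GGS) method of Zhang and Li selects the largest entry of the residual of the normal equation, without normalizing the columns, and minimizes exactly along that coordinate. We show that the exact step is far from optimal for this selection rule, and we find a step that is optimal. Let $R$ be the ratio of the largest to the smallest column norm. With the exact step, or with any fixed relaxation parameter, the worst-case number of iterations grows at least like $R^2$. A simple damping reduces $R^2$ to $R$. The resulting bound is optimal up to an absolute constant among all step sizes that do not increase the error, simultaneously in the dimension, the scaling, the conditioning and the accuracy. The upper bound holds for all smooth strongly convex functions and improves the known rate of the Gauss-Southwell rule. We also show that the GGS method can need exponentially many iterations on nearly orthogonal columns, and that its $R^2$ behavior occurs for Gaussian matrices with scaled columns.

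**Keywords:** greedy Gauss-Seidel method, Gauss-Southwell rule, relaxation parameter, iteration complexity, linear least squares problem

## 1 Introduction

Gauss-Seidel methods solve a linear least squares problem by changing one unknown at a time. Each iteration chooses a column of the matrix and a step size, and most recent work concerns the first choice. Leventhal and Lewis [1] proved linear convergence for randomly drawn columns. The greedy randomized coordinate descent (GRCD) method of Bai and Wu [2] draws only from the columns whose normalized residual entries are large.

Zhang and Li [3] proposed the greedy Gauss-Seidel (GGS) method, which drops both the sampling and the normalization. It combines the Gauss-Southwell rule with the exact step, and it does not need the norms of all columns. In their experiments it took about as many iterations as the GRCD method. The exception they single out is the matrix `Trefethen_300`, whose column norms vary widely. This raises two questions. How many iterations does it cost to ignore the column norms in the selection? Is the exact step then still the right one?

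The sharpest general bounds that we know are due to Nutini et al. [4]. They involve two condition numbers $\kappa_0\le\kappa_1$, recalled in Section 2. The Gauss-Southwell rule halves the error in $O(\kappa_1)$ iterations, with either the exact step or the classical constant step. The normalized rule does so in $O(\kappa_0)$ iterations. The quotient $\kappa_1/\kappa_0$ can be of order $R^2$, where $R$ is the ratio of the extreme column norms. Refinements are known when many pairs of columns are orthogonal [4, 5], and greedy methods with a fixed relaxation parameter are analyzed in [6, 7].

In the present paper we keep the selection rule and take the geometric mean of the two standard step sizes. We prove the following.

- The new step halves the error in at most $18\sqrt{\kappa_0\kappa_1}$ iterations, for least squares and for every smooth strongly convex function (Theorem 1).
- No relaxation parameters in $[0,2]$ do better in the worst case, up to an absolute constant, even if they are chosen with knowledge of the solution (Theorem 2).
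- The exact step, every fixed relaxation parameter, and the classical constant step are all worse by a factor of order at least $R$ (Theorem 3).
- The exponents $1$ and $2$ of $R$ persist with only $O(\log R)$ nearly orthogonal columns, the former for arbitrary real steps (Theorem 4). The exponent $2$ also occurs for random matrices (Theorem 5).

Acceleration through step sizes alone is known for successive over-relaxation [8], gradient descent [9] and two-block descent [10]. Those methods use longer steps, whereas ours uses shorter ones. Our upper bound borrows from work on stagewise regression [11] the idea of relating short greedy steps to an $\ell_1$ penalty. The geometric grading of the columns in Theorems 4 and 5 follows the idea of Klee and Minty [12].

Section 2 contains notation and known bounds. Section 3 presents the damped method and its convergence. The matching lower bounds are proved in Section 4, and Section 5 treats nearly orthogonal and random matrices.

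## 2 Notation and Preliminaries

We write $z^{(j)}$ for the $j$th entry of a vector, $A_{(j)}$ for the $j$th column of a matrix, $e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $x_\star$ minimize $\|b-Ax\|_2$. Put
$$d_j=\|A_{(j)}\|_2,\qquad d=\max_j d_j,\qquad D=\operatorname{diag}(d_1,\dots,d_n),$$
$$R(A)=\frac{d}{\min_j d_j},\qquad \lambda(A)=\lambda_{\min}(D^{-1}A^TAD^{-1}).$$
Thus $R(A)$ depends only on the lengths of the columns and $\lambda(A)$ only on their directions. For an iterate $x_k$ let
$$s_k=A^T(b-Ax_k),\qquad M_k=\|s_k\|_\infty,\qquad E_k=\|A(x_k-x_\star)\|_2^2 .$$

**Algorithm 1.** The GGS method with relaxation parameters $\omega_k$

> INPUT: $A$, $b$, $N$, initial estimate $x_0$. OUTPUT: $x_N$.
>
> For $k=0,1,\dots,N-1$, choose $j_k$ with $|s_k^{(j_k)}|=M_k$ and set
> $$x_{k+1}=x_k+\omega_k\,\frac{s_k^{(j_k)}}{d_{j_k}^2}\,e_{j_k}.$$

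The GGS method of [3] is the case $\omega_k=1$ with a particular way of breaking ties. All our results hold however ties are broken. The classical constant step is $\omega_k=d_{j_k}^2/d^2$. Since
$$E_{k+1}=E_k-\omega_k(2-\omega_k)M_k^2/d_{j_k}^2,$$
the steps that do not increase the error are those with $\omega_k\in[0,2]$.

Define
$$\kappa_0=\max_{x\ne0}\frac{\|Dx\|_1^2}{\|Ax\|_2^2},\qquad \kappa_1=\max_{x\ne0}\frac{d^2\|x\|_1^2}{\|Ax\|_2^2}.$$
In the notation of [4], these are $1/\mu_L$ and $L/\mu_1$. The definitions give
$$\kappa_0\le\kappa_1\le R(A)^2\kappa_0,\qquad \kappa_0\le n/\lambda(A). \tag{1}$$

From $E_k=s_k^T(x_\star-x_k)$ and Hölder's inequality,
$$E_k\le\kappa_1M_k^2/d^2\qquad\text{and}\qquad E_k\le\kappa_0\max_j|s_k^{(j)}|^2/d_j^2 .$$
This yields the bounds of [4]. Both standard steps reduce $E_k$ by the factor $1-1/\kappa_1$. Selecting the largest $|s_k^{(j)}|/d_j$ and taking the exact step gives the factor $1-1/\kappa_0$. The GRCD method always obtains at least half of the decrease of this normalized rule, so its factor is at most $1-1/(2\kappa_0)$.

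## 3 A Damped Greedy Gauss-Seidel Method

An exact step on column $j$ moves $Ax_k$ by the distance $M_k/d_j$. If this column is short, the residual entries of long columns can jump far above $M_k$. The selection rule must then repair all of them before it returns to a short column. We therefore move $Ax_k$ only by the distance $M_k/d$. By the Cauchy-Schwarz inequality, no entry of $s_k$ then changes by more than $M_k$.

**Algorithm 2.** The damped GGS method

> INPUT: $A$, $b$, $N$, initial estimate $x_0$. OUTPUT: $x_N$.
>
> For $k=0,1,\dots,N-1$, choose $j_k$ with $|s_k^{(j_k)}|=M_k$ and set
> $$x_{k+1}=x_k+\frac{s_k^{(j_k)}}{d_{j_k}\,d}\,e_{j_k}.$$

**Remark 1.** Algorithm 2 is Algorithm 1 with $\omega_k=d_{j_k}/d$. It applies to a differentiable function $f$ if we put $s_k=-\nabla f(x_k)$ and let $L_j=d_j^2$ be the coordinatewise Lipschitz constants of the gradient. The step size is then $1/\sqrt{L_jL_{\max}}$.

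We state the convergence theorem in this generality.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable with minimum value $f_\star$. Let $d_j>0$ and $0<\kappa_0\le\kappa_1$, and suppose that for all $x,\Delta,\alpha,j$,*
$$f(x+\alpha e_j)\le f(x)+\alpha\,\partial_jf(x)+\tfrac12d_j^2\alpha^2, \tag{2}$$
$$f(x+\Delta)\ge f(x)+\nabla f(x)^T\Delta+\frac12\max\Big\{\frac{\|D\Delta\|_1^2}{\kappa_0},\frac{d^2\|\Delta\|_1^2}{\kappa_1}\Big\}. \tag{3}$$
*Then Algorithm 2 satisfies, for every $x_0$ and $k$,*
$$f(x_k)-f_\star\le2^{-\lfloor k/(18\sqrt{\kappa_0\kappa_1})\rfloor}\,\big(f(x_0)-f_\star\big). \tag{4}$$
*In particular, for the least squares problem, $E_k\le\varepsilon E_0$ as soon as*
$$k\ge 18\,\frac{nR(A)}{\lambda(A)}\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil . \tag{5}$$

*Proof.* Let $\alpha_k=s_k^{(j_k)}/(d_{j_k}d)$. By (2),
$$f(x_k)-f(x_{k+1})\ \ge\ |\alpha_k|M_k\Big(1-\frac{d_{j_k}}d\Big)+\frac{M_k^2}{2d^2}\ \ge\ \frac12|\alpha_k|M_k. \tag{6}$$
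Hence $f(x_k)$ is nonincreasing and $M_k\to0$.

We first bound the time needed to lower $M_k$ slightly. Let $\theta>\theta'>0$. Suppose that $M_a\le\theta$ and that $M_k>\theta'$ for $a\le k<a+q$. Put
$$\Delta=x_{a+q}-x_a,\qquad \delta=f(x_a)-f(x_{a+q}).$$
The weights $1-d_{j_k}/d$ are nonnegative. Summing the first inequality in (6) and applying the triangle inequality in each coordinate gives
$$\delta\ge\theta'\|\Delta\|_1-\frac{\theta'}d\|D\Delta\|_1+\frac{q\,\theta'^2}{2d^2}.$$
On the other hand, (3) at $x_a$ gives
$$\delta\le\theta\|\Delta\|_1-\frac{\|D\Delta\|_1^2}{2\kappa_0}.$$
We compare the two bounds and maximize the resulting quadratic in $\|D\Delta\|_1$:
$$\frac{q\,\theta'^2}{2d^2}\le(\theta-\theta')\|\Delta\|_1+\frac{\kappa_0\theta'^2}{2d^2}.$$
The second inequality in (6) shows that $\|\Delta\|_1\le2\delta/\theta'$. Therefore
$$q\le\kappa_0+\frac{4d^2(\theta-\theta')}{\theta'^3}\,\delta. \tag{7}$$

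Now let $\Gamma=f(x_0)-f_\star$, which we may assume positive, and set
$$\theta_i=\frac di\sqrt{\Gamma/\kappa_0},\qquad i=1,2,\dots$$
Let $k_0=0$, let $k_i$ be the first index with $M_{k_i}\le\theta_i$, and put $\delta_i=f(x_{k_i})-f(x_{k_{i+1}})$. Then $\sum_i\delta_i\le\Gamma$. By (6), each step before $k_1$ decreases $f$ by at least $\Gamma/(2\kappa_0)$, so $k_1\le2\kappa_0\delta_0/\Gamma$. For $i\ge1$, (7) gives
$$k_{i+1}-k_i\le\kappa_0+4\kappa_0\frac{(i+1)^2}{i}\frac{\delta_i}\Gamma\le\kappa_0+8\kappa_0(i+1)\frac{\delta_i}\Gamma .$$
Adding these estimates, we get $k_I\le9\kappa_0I$ for every integer $I\ge1$.

Minimizing over $\Delta$ in (3) gives $f(x)-f_\star\le\kappa_1\|\nabla f(x)\|_\infty^2/(2d^2)$. Hence
$$f(x_{k_I})-f_\star\le\frac{\kappa_1}{2\kappa_0I^2}\,\Gamma .$$
Take $I=\lceil\sqrt{\kappa_1/\kappa_0}\,\rceil\le2\sqrt{\kappa_1/\kappa_0}$. Then $f-f_\star$ is halved within $18\sqrt{\kappa_0\kappa_1}$ iterations. The starting point was arbitrary, so (4) follows.

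Finally, $f(x)=\frac12\|b-Ax\|_2^2$ satisfies (2) and (3) with the constants of Section 2, and $f(x_k)-f_\star=E_k/2$. Thus (1) gives (5). ∎

**Remark 2.** The number $d$ need not be known, so only the norms of selected columns have to be computed. At step $k$, replace $d$ by the smallest power of two $\bar d$ with $\bar d\ge\max_{i\le k}d_{j_i}$. This number is at most $2d$ and takes at most $\log_2R(A)+2$ values. While it is constant, the proof of $k_I\le9\kappa_0I$ applies with $\bar d$ in place of $d$, because only the weights of selected columns must be nonnegative. Taking $I=\lceil2\sqrt{\kappa_1/\kappa_0}\,\rceil$ gives a halving period of at most $27\sqrt{\kappa_0\kappa_1}$. Each change of $\bar d$ wastes at most one period.

**Remark 3.** Since $\sqrt{\kappa_0\kappa_1}\le\kappa_1$, Theorem 1 is never weaker than the general Gauss-Southwell bound of [4], up to the constant. This compares guarantees, not individual runs. For exactly orthogonal columns, for example, the exact step finishes in $n$ iterations and the damped step need not. Also, if the selection rule may be changed, normalizing it removes $R(A)$ altogether. Our subject is the best that the unnormalized rule can achieve.

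## 4 Matching Lower Bounds

Let $\mathcal P(n,R,\lambda)$ be the class of least squares problems with $n$ columns, $R(A)\le R$ and $\lambda(A)\ge\lambda$. Throughout this section,
$$R\ge10^3,\qquad 0<\lambda\le10^{-4},\qquad 0<\varepsilon\le\tfrac12,\qquad x_0=0,$$
and $c$ denotes a positive absolute constant. We have not optimized the constants.

Both theorems of this section use one construction. Let $q$ be even with $2q\le n$, and let $T_0\in\mathbb R^{q\times q}$ satisfy, for all $j$,
$$\|T_0\|_2\le\pi,\qquad\|(T_0)_{(j)}\|_2\ge2,\qquad\|(T_0)_{(j)}\|_1\le R/8. \tag{8}$$
Put $p=q\lfloor n/(2q)\rfloor\ge n/4$ and $\mu=200\lambda\le1/50$. Let $T$ and $H$ be the block diagonal matrices of order $p$ with diagonal blocks $T_0$ and $\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix}$, respectively. Define
$$A=\begin{pmatrix}H^{1/2}&0\\-T&RI\end{pmatrix},\qquad b=\begin{pmatrix}H^{-1/2}\mathbf 1\\0\end{pmatrix}. \tag{9}$$
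If $2p<n$, append a diagonal block $RI$ with zero right-hand side. Its residual stays zero, and we ignore it.

The first $p$ columns have squared norms in $[5,1+\pi^2]$. We call them, and the steps that select them, *light*. The other columns have norm $R$ and are called *heavy*. The smallest eigenvalue of $H$ is $\mu$, and the inverse of $\begin{pmatrix}I&0\\-T&I\end{pmatrix}$ has norm at most $1+\pi$. Hence
$$\lambda(A)\ge\frac{\mu}{(1+\pi)^2(1+\pi^2)}\ge\lambda,$$
and the problem belongs to $\mathcal P(n,R,\lambda)$.

Split $x=(u,v)$, and put $z=\mathbf 1-Hu$ and $y=R(Tu-Rv)$. Then
$$A^T(b-Ax)=\big(z-T^Ty/R,\ y\big). \tag{10}$$
A heavy step multiplies one entry of $y$ by $1-\omega_k$ and changes nothing else in $(z,y)$. The blocks of $H$ divide the light indices into pairs. For each pair, let $\sigma$ be the sum of its two entries of $z$. Initially $\sigma=2$.

Suppose that $E_N\le\varepsilon E_0$. Call a light step *completed* if another light step follows it before time $N$. At a light step $k$, let $\alpha_k$ be the change of $u^{(j_k)}$.

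**Lemma 1.** *Apply Algorithm 1 to (9) with any $\omega_k\in[0,2]$.*

(a) *At a light step, $0\le\alpha_k\le2M_k/5$. The sum $\sigma$ of the selected pair becomes $\sigma'=\sigma-\mu\alpha_k\ge7M_k/16>0$.*

(b) *With the sums $\sigma$ taken at time $N$,*
$$\sum_{\rm pairs}\ln\frac2\sigma\ge\frac p4\ln\frac1\varepsilon,\qquad\sum_{k\ \rm completed}\frac{\alpha_k}{M_k}\ge\frac p{24\mu}\ln\frac1\varepsilon .$$

(c) *If step $k$ is completed and $R|T_{ij_k}|\alpha_k\ge5M_k$, then the $i$th heavy column is selected before the next light step. If all parameters equal $\omega$, it is selected at least $1/(2\omega)$ times.*

*Proof.* At a light step we have $\|y\|_\infty\le M_k$. By (8) and (10), every light entry of $s_k$ differs from the corresponding entry of $z$ by at most $M_k/8$. Assume inductively that $z\ge0$ and $z\ne0$. Then $M_k>0$, $s_k^{(j_k)}=M_k$, and
$$\tfrac78M_k\le z^{(j_k)}\le\|z\|_\infty\le\tfrac98M_k. \tag{11}$$
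So $0\le\alpha_k\le2M_k/5\le z^{(j_k)}$. The step subtracts $\alpha_k$ from $z^{(j_k)}$ and adds $(1-\mu)\alpha_k$ to its partner. Thus $z\ge0$ is preserved, and $\sigma'\ge\sigma/2\ge7M_k/16$. This proves (a).

The system is consistent, so $E_0=p/\mu$ and
$$E_N\ge z^TH^{-1}z\ge\sum_{\rm pairs}\frac{\sigma^2}{2\mu}.$$
Hence the mean of $(\sigma/2)^2$ over the $p/2$ pairs is at most $\varepsilon$. The arithmetic-geometric mean inequality gives the first bound in (b). By (a), a light step satisfies
$$\ln(\sigma/\sigma')\le\mu\alpha_k/\sigma'\le3\mu\alpha_k/M_k .$$
The sum of $\alpha_k/M_k$ over all light steps before $N$ is therefore at least $p\ln(1/\varepsilon)/(12\mu)$, which exceeds $1$. The last light step contributes at most $2/5$. This gives the second bound.

For (c), let $k'$ be the next light step. Applying (11) at $k$ and at $k'$ gives
$$M_{k'}\le\tfrac87\big(\tfrac98+\tfrac25\big)M_k\le2M_k .$$
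So $|y^{(i)}|$ is at least $4M_k$ just after step $k$, and at most $2M_k$ at time $k'$. In between, only steps on the $i$th heavy column change it. If $\omega\le1$ and there are $t$ such steps, then $1-t\omega\le(1-\omega)^t\le1/2$. If $\omega>1$, then $t\ge1\ge1/(2\omega)$. ∎

The next theorem shows that (5) is optimal. We choose $T_0$ so that the repair work after a light step is proportional to the length of that step. Then neither long nor short steps gain anything.

**Theorem 2.** *If $n\ge R$, there is a problem in $\mathcal P(n,R,\lambda)$ on which Algorithm 1, with any sequence $\omega_k\in[0,2]$, attains $E_N\le\varepsilon E_0$ only if*
$$N\ge c\,\frac{nR}{\lambda}\,\ln\frac1\varepsilon .$$

*Proof.* Choose an even $q\in[R/4,R/2]$ and let
$$(T_0)_{ij}=\frac1{i-j+1/2}.$$
The numbers $1/(l+\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm i\,e^{-\mathrm it/2}$ on $(0,2\pi)$. This function has modulus $\pi$, so $\|T_0\|_2\le\pi$. The diagonal entries equal $2$, and each column has $\ell_1$ norm at most $\pi\sqrt q\le R/8$. Thus (8) holds.

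Consider a completed step $k$, and put $a=R\alpha_k/(5M_k)\le2R/25\le q$. In every column of $T_0$, the $l$th largest modulus of an entry is at least $1/l$. By Lemma 1(c), at least $\lfloor a\rfloor$ heavy steps occur before the next light step. Together with step $k$, these are at least $a$ iterations. Lemma 1(b) now gives
$$N\ge\frac R5\cdot\frac p{24\mu}\ln\frac1\varepsilon .$$
Since $p\ge n/4$ and $\mu=200\lambda$, the theorem follows. ∎

The usual step sizes lose another factor $R$, even if a fixed relaxation parameter is tuned to $n$, $R$ and $\lambda$.

**Theorem 3.** *Let $n\ge R^2$. Let either $\omega_k=\omega$ for a fixed $\omega\in(0,2]$, or $\omega_k=d_{j_k}^2/d^2$. Then there is a problem in $\mathcal P(n,R,\lambda)$ on which Algorithm 1 attains $E_N\le\varepsilon E_0$ only if*
$$N\ge c\,\frac{nR^2}{\lambda}\,\ln\frac1\varepsilon .$$

*Proof.* If $\omega_k=d_{j_k}^2/d^2$, take $T_0=2I_2$. Every light step has $\alpha_k/M_k=R^{-2}$, and Lemma 1(b) gives the claim.

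Next let $\omega_k=\omega$ with $\omega R\ge64$. Let $q$ be the largest power of two not exceeding $(\omega R/32)^2$, and let $T_0=2W/\sqrt q$, where $W$ is a Hadamard matrix of order $q$. Then $2q\le n$ and (8) holds. Every light step has $\alpha_k=\omega M_k/5$, so all $q$ nonzero entries of the selected column of $T$ satisfy the condition in Lemma 1(c). Parts (b) and (c) give
$$N\ge\frac q{2\omega}\cdot\frac5\omega\cdot\frac p{24\mu}\ln\frac1\varepsilon .$$
This suffices, because $q\ge(\omega R)^2/2048$.

Finally let $\omega R<64$, and take $T_0=2I_2$. Since $\omega<1$, we have $y\ge0$ throughout. For each pair, let $\xi$ be the sum of the two entries of $y$ with the same indices. A light step on this pair adds $2R\alpha_k$ to $\xi$. Afterwards, by Lemma 1(a),
$$\xi\le(2+128/5)M_k\le64\sigma' .$$
Heavy steps can only decrease $\xi$, so $0\le\xi/\sigma\le64$ at all times. Consider
$$\Psi=\sum_{\rm pairs}\Big(\frac{2R}\mu\ln\sigma+\frac\xi\sigma\Big).$$
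A light step lowers the first term of its pair by at most $2R\alpha_k/\sigma'$ and raises the second by at least this amount. A heavy step lowers $\Psi$ by at most $64\omega$. By Lemma 1(b),
$$64\omega N\ge\frac{Rp}{2\mu}\ln\frac1\varepsilon-32p\ge\frac{Rp}{4\mu}\ln\frac1\varepsilon .$$
Since $1/\omega>R/64$, the claim follows. ∎

**Remark 4.** Together with (1) and Theorem 1, these bounds determine the worst-case iteration numbers on $\mathcal P(n,R,\lambda)$ in the stated ranges, up to absolute constants.

| Step size | Worst-case number of iterations |
|---|---|
| classical, $1/d^2$ | $nR^2\lambda^{-1}\ln(1/\varepsilon)$ |
| exact, $1/d_j^2$ (GGS) | $nR^2\lambda^{-1}\ln(1/\varepsilon)$ |
| damped, $1/(d_jd)$ | $nR\,\lambda^{-1}\ln(1/\varepsilon)$ |
| best sequence $\omega_k\in[0,2]$ for each problem | $nR\,\lambda^{-1}\ln(1/\varepsilon)$ |

## 5 Nearly Orthogonal and Random Matrices

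The problems of Section 4 have at least $R$ columns and are specially designed. We now show that neither feature is the source of the slow convergence. In this section $n=pL$ with $L\ge2$, and the columns are divided into $L$ consecutive *levels* of size $p$. We call $k$ an *$\ell$-time* if $j_k$ belongs to one of the levels $1,\dots,\ell$.

For the first family, let $0<\tau\le1/2$, let $p\ge4$ be a power of two, and let $W$ be a Hadamard matrix of order $p$. Let $B$ be block lower bidiagonal, with diagonal blocks $I$ and subdiagonal blocks $-\tau W/\sqrt p$. Put
$$Q=48\sqrt p/\tau,\qquad A=B\operatorname{diag}(I,QI,\dots,Q^{L-1}I),\qquad b=(\mathbf 1,0,\dots,0). \tag{12}$$
Then $R(A)=Q^{L-1}/\sqrt{1+\tau^2}$ and $\lambda(A)\ge(1-\tau)^2/(1+\tau^2)$. For small $\tau$ the columns are nearly orthogonal.

**Theorem 4.** *Apply Algorithm 1 to (12) from $x_0=0$, and suppose that $E_N\le E_0/4$.*

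(a) *For the GGS method, $N\ge p^L/2$.*

(b) *If $p\ge2^{22}$, then $N\ge(\sqrt p/1000)^{L-1}$ for arbitrary real parameters $\omega_k$.*

*Proof.* Take $N$ minimal, and consider only $\ell$-times before $N$. Let $X_\ell$ be $Q^{2\ell-2}$ times the $\ell$th block of $x$. Let $z_\ell$ be $Q^{\ell-1}$ times the $\ell$th block of $b-Ax$. Then
$$z_1=\mathbf 1-X_1,\qquad z_{\ell+1}=48WX_\ell-X_{\ell+1}. \tag{13}$$
Put $Z_\ell=\max_{i\le\ell}\|z_i\|_\infty$ and $Z=Z_L$. Before time $N$ we have $Z>0$.

The $\ell$th block of $s_k$ is $z_\ell-\tau W^Tz_{\ell+1}/(Q\sqrt p)$, where $z_{L+1}=0$. It differs from $z_\ell$ by at most $Z/192$ in each entry. So the selected entry of $(z_1,\dots,z_L)$ has modulus at least $Z/2$. In particular,
$$Z\le2Z_\ell\quad\text{at every $\ell$-time}. \tag{14}$$
Also, $E_0=p$ gives $\|z_1(N)\|_2\le\sqrt p/2$.

*Part (a).* An exact step $k$ at a level $\ell<L$ changes one entry of $X_\ell$ by an amount of modulus between $Z(k)/2$ and $2Z(k)$. Afterwards $Z_\ell\le3Z(k)$, whereas every entry of $z_{\ell+1}$ has modulus at least $23Z(k)$. By (14), $Z\le6Z(k)$ at the next $\ell$-time. Hence all $p$ columns of level $\ell+1$ are selected before that time.

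At least $3p/4$ columns of level $1$ must be selected before time $N$. So at least $p/2$ steps at level $1$ precede the last one. Induction on the level gives $N\ge(p/2)\,p^{L-1}$.

*Part (b).* Call $[a,a']$ an *$\ell$-interval* if $a<a'$ are $\ell$-times and
$$\max_{a\le k\le a'}Z_\ell(k)\le6\,\|X_\ell(a')-X_\ell(a)\|_2 .$$
Time $0$ is a $1$-time. At the last $1$-time, $z_1$ differs from $z_1(N)$ in at most one entry, so there $\|X_1\|_2\ge\sqrt{p-1}-\sqrt p/2\ge1$. Let $a'$ be the first $1$-time with $\|X_1(a')\|_2\ge1$. Then $Z_1\le2\|X_1(a')\|_2$ on $[0,a']$, so this is a $1$-interval. It remains to show that, for $\ell<L$, every $\ell$-interval contains at least $\sqrt p/1000$ nonoverlapping $(\ell+1)$-intervals.

Fix an $\ell$-interval $[a,a']$. Let $\rho>0$ be the maximum of $Z_\ell$ on it, let $\nu=100\rho$, and abbreviate $z=z_{\ell+1}$ and $X=X_{\ell+1}$. By (14), $\|z\|_\infty\le2\rho$ at the $\ell$-times of the interval. A step within the interval changes an entry of $X_\ell$ by at most $2\rho$. Hence $\|z\|_\infty\le\nu$ just after each $\ell$-time in $[a,a')$. Moreover, by (13),
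$$\|X(a')-X(a)\|_2\ge8\sqrt p\,\rho-4\sqrt p\,\rho=\sqrt p\,\nu/25. \tag{15}$$

We cut the interval into pieces, starting at $t_0=a$. Given $t_i$, put $h=\max\{\nu,\|z(t_i)\|_\infty\}$. Let $t_{i+1}$ be the first $(\ell+1)$-time in $(t_i,a']$ such that
$$\Delta:=\|X(t_{i+1})-X(t_i)\|_2>h/4 .$$
We call the piece $[t_i,t_{i+1}]$ *full*, and denote by $t'$ the last $(\ell+1)$-time before $t_{i+1}$. If there is no such $t_{i+1}$, the final piece is $[t_i,a']$ and we put $t'=a'$. In both cases,
$$\|X(k)-X(t_i)\|_2\le h/4\qquad(t_i\le k\le t'). \tag{16}$$

Steps at levels above $\ell$ leave $X+z$ unchanged. Comparing $z$ with its value at $t_i$, or just after the latest $\ell$-time of the piece, gives $\|z\|_\infty\le3h/2$ on $[t_i,t']$. On the rest of a full piece it gives $\|z\|_\infty\le5h/4+\Delta$. For a full piece both bounds are at most $6\Delta$, and so is $\rho$. Thus every full piece is an $(\ell+1)$-interval.

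To count the pieces, let $\varphi$ be the odd function that equals $t$ on $[0,\nu]$, equals $2\nu-t$ on $[\nu,2\nu]$, and vanishes beyond $2\nu$. Apply it entrywise and put
$$Y=X+z-\varphi(z).$$
We have $Y=X$ at $\ell$-times, and only steps at level $\ell+1$ change $Y$. One such step moves $Y$ by at most $2\nu$. Since $\varphi$ is $1$-Lipschitz, the net change of $Y$ over consecutive steps at levels above $\ell$ has norm at most that of $X$. We claim that $\|Y(t')-Y(t_i)\|_2\le20\nu$.

- Suppose $h\le16\nu$. Split $[t_i,t']$ at its first and last $\ell$-time, if there are any. Then (16) gives the bound $h/4+h/2+h/2\le20\nu$.
- Suppose $h>16\nu$. A first $\ell$-time in $[t_i,t']$ would have $\|z\|_\infty\ge3h/4>2\rho$, so there is none, and $\|z\|_\infty\ge3h/4$ throughout. An entry of $z$ that is selected therefore has modulus at least $3h/8$ at its first selection, when it still has its value from time $t_i$. By (16), its modulus stays at least $h/8>2\nu$. So $\varphi(z)$ and $Y$ are constant on $[t_i,t']$.

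Each piece thus moves $Y$ by at most $22\nu$. By (15) there are at least $\sqrt p/550$ pieces. At least $\sqrt p/550-1\ge\sqrt p/1000$ of them are full. ∎

**Remark 5.** Fix $\tau$ and $\eta>0$, and choose $p$ large enough. Then $n=O(\log R(A))$, the GGS method needs at least $R(A)^{2-\eta}$ iterations, and every choice of steps needs at least $R(A)^{1-\eta}$. Algorithm 2 needs $O(R(A)\log R(A))$.

For $p=4$ and $\tau=1/2$, the entries of $A$ are rational numbers with $O(n)$ bits, and $\lambda(A)\ge1/5$. The GGS method then needs at least $2^{n/2-1}$ iterations, whereas the GRCD method needs at most $14n$.

The second family consists of Gaussian matrices, as in the experiments of [2, 3], but with scaled columns. We use the following standard fact [13, Theorem II.13]. For a standard Gaussian matrix of size $m_1\times m_2$ with $m_1\ge m_2$, each of the inequalities
$$\sigma_{\min}\ge\sqrt{m_1}-\sqrt{m_2}-t,\qquad\sigma_{\max}\le\sqrt{m_1}+\sqrt{m_2}+t \tag{17}$$
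fails with probability at most $e^{-t^2/2}$.

**Theorem 5.** *Let $p\ge100$, $m\ge16n$ and $Q=300\sqrt m$. Let $G\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and let $A=G\operatorname{diag}(I,QI,\dots,Q^{L-1}I)$. With probability at least $1-2e^{-m/32}-ne^{-p/10}$, the following holds for all $b$ and $x_0$. The GGS method needs at least $(p/100)^L$ iterations to change half of the first $p$ unknowns.*

*Proof.* By (17), all singular values of $G$ lie in $[1/2,3/2]$, except with probability $2e^{-m/32}$.

Let $j$ belong to a level $\ell<L$. Let $S$ be a set of $\lfloor p/100\rfloor$ indices of level $\ell+1$, and let $F$ be the rest of that level. Let $P$ and $P'$ be the orthogonal projectors onto the spans of the columns of levels above $\ell$ and above $\ell+1$, respectively. The space
$$V=(I-P')\operatorname{span}\{G_{(i)}:i\in S\cup\{j\}\}$$
has dimension at most $p/50$ and is independent of the submatrix $G_F$. By (17) with $t=0.6\sqrt p$,
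$$\|G_F^Tw'\|_2\ge\tfrac14\sqrt{p/m}\,\|w'\|_2\qquad\text{for all }w'\in V, \tag{18}$$
except with probability $e^{-0.18p}$. There are at most $n(100e)^{p/100}\le ne^{0.06p}$ choices of $(j,S)$. So with the stated probability, the singular value bounds and all instances of (18) hold. We assume this from now on.

Put $u_k=A(x_\star-x_k)$, so that $s_k=A^Tu_k$. Suppose that a nonzero step $k$ selects the column $j$ of level $\ell<L$, and let $k'$ be the next $\ell$-time. Put $M=M_k/Q^{\ell-1}$ and $w=u_k-u_{k'}$.

The selection rule gives $\|Pu_k\|_2\le2\sqrt n\,M/Q\le M$. Step $k$ moves $u_k$ by at most $2M$. The following steps before $k'$ leave $(I-P)u$ unchanged and do not increase $\|Pu\|_2$. Hence $\|(I-P)w\|_2\le2M$ and $\|Pw\|_2\le4M$. The coefficient of $G_{(j)}$ in $w$ has modulus $M/\|G_{(j)}\|_2^2\ge4M/9$. Therefore
$$M/5\le\|w\|_2\le5M .$$
Since $k'$ is an $\ell$-time, it follows that $M_{k'}\le M_k+\frac32Q^{\ell-1}\|w\|_2\le9M_k$. Thus $|G_{(i)}^Tw|\le10M/Q$ at level $\ell+1$, and $|G_{(i)}^Tw|\le10M/Q^2$ at higher levels. In particular,
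$$\|P'w\|_2\le20\sqrt n\,M/Q^2\le M/Q .$$

Suppose that at most $p/100$ columns of level $\ell+1$ are selected between $k$ and $k'$. Then $w'=(I-P')w$ lies in one of the spaces $V$. It satisfies $\|w'\|_2\ge M/6$ and
$$\|G_F^Tw'\|_2\le12\sqrt p\,M/Q=\sqrt{p/m}\;M/25 ,$$
which contradicts (18). So more than $p/100$ steps at level $\ell+1$ occur between $k$ and $k'$.

Changing half of the first $p$ unknowns requires at least $p/2-1\ge p/100$ nonzero steps at level $1$ that are each followed by another one. Induction on the level completes the proof. ∎

**Remark 6.** Let $m=16n$ and fix $L$. With high probability, $\lambda(A)\ge1/9$ and $R(A)$ is of order $n^{(L-1)/2}$. The lower bound of Theorem 5 is then of order $n^L$, that is, of order $nR(A)^2$. On the same matrices, Algorithm 2 halves the error every $O(n^{(L+1)/2})$ iterations and the GRCD method every $O(n)$ iterations. So the agreement between the GGS and GRCD methods observed in [3] does not survive a rescaling of the columns.
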